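# Joint covariate selection with few examples per task: a sharp lower bound and counterexamples for Gaussian covariates

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask how many classification tasks are needed to identify $s$ shared relevant covariates among $p$ when each task has a fixed number $N\ge2$ of examples. We work in a logistic model with Gaussian covariates, in which $s\to\infty$, the signal is spread over the relevant covariates, and $\log p=s^{o(1)}$. For independent covariates, we show that $\ell_1/\ell_2$-regularized logistic regression on standardized data recovers the relevant set above an explicit threshold of order $s^2\log p$ tasks. We then prove a lower bound with the same leading constant: when the coefficients have equal magnitudes and random signs, every procedure fails below this threshold. In that model, omitting standardization costs a factor of exactly $N/(N-1)$. For well-conditioned correlated covariates, we show that recovery is governed by the entrywise square of the correlation matrix, and we construct two examples. In the first, arbitrarily weak correlations defeat the method at every regularization level, however many tasks are added. In the second, it succeeds with two examples per task and fails when each task has many.

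**Keywords** Variable selection · Group Lasso · Multitask learning · Support recovery · Regularization path · Lower bounds

## 1 Introduction

Deciding whether a covariate matters can be much easier than estimating its effect. This is especially so when many prediction problems share their relevant covariates. Each problem may have far too little data to fit its own coefficients, while the collection has enough to reveal which coefficients are zero.

Obozinski et al. (2010) built a method for classification on this idea. They fit one logistic regression per task and penalize the sum, over covariates, of the Euclidean norm of each covariate's coefficients across tasks (see also Argyriou et al. 2008). In their handwriting application, a writer supplies between 4 and 30 examples of a letter. They closed with two questions. When does the method recover the relevant set? And how can one explain its behavior with scarce data per task and with high-variance covariates?

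Most later theory concerns least squares. Bach (2008) gives large-sample conditions for consistent selection. Obozinski et al. (2011), Lounici et al. (2011) and Wang et al. (2013) treat high-dimensional designs, and Kolar et al. (2011) treat orthogonal ones. These analyses require the relevant columns to be linearly independent within each task. The number $N$ of examples per task must then be at least the number $s$ of relevant covariates.

Other estimators go below $N=s$. Wang and Honorio (2020) pool tasks whose coefficients cluster around a common vector. Pal and Vaidyanathan (2015) and Balasubramanian et al. (2013) fit second moments of the responses. The closest work that we know is that of Ramesh et al. (2021). For real-valued linear measurements with $N<s$, they show that on the order of $(s/N)^2\log p$ tasks are necessary, and sufficient for a closed-form estimator.

Relative to Ramesh et al., we treat binary labels, determine the leading constant, and show that the $\ell_1/\ell_2$ estimator itself attains it. Our setting is a logistic model with Gaussian covariates, fixed $N\ge2$ and a signal spread over $s\to\infty$ covariates. In this setting we determine how much room there is to improve on the method of Obozinski et al. (2010):

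- With independent, standardized covariates there is no room, to leading order, in the model with equal coefficient magnitudes and random signs.
- In the same model without standardization, the method needs exactly $N/(N-1)$ times the optimal number of tasks.
- With correlated covariates it can fail however many tasks are added, on problems that another estimator solves.

We also show that giving each task more examples can turn success into failure.

Several of our tools are borrowed. We solve the problem on the true support and then check the other covariates, as in Wainwright (2009). We use the per-covariate variational weights of Argyriou et al. (2008), and we measure regularization relative to the residual norm, as in Belloni et al. (2011). Products of pairs of examples from one task were used by Kong et al. (2020), and thresholds involving $\sqrt{\log p}+\sqrt{\log s}$ are familiar from sparse normal means (Butucea et al. 2018). Entrywise squares of Gram matrices appear in covariance fitting (Pal and Vaidyanathan 2015). Here one arises from the $\ell_1/\ell_2$ penalty itself.

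Section 2 gives the model, and Sect. 3 reduces the regularization path to a quadratic program. Section 4 contains the thresholds and the lower bound. Section 5 treats correlated covariates, and Sect. 6 is a discussion. The longer proofs are in the appendices.

## 2 Joint regularization with few examples

We observe independent examples $(x_i^k,y_i^k)\in\mathbb R^p\times\{-1,1\}$, for $i\le N$ and $k\le K$, with

$$x_i^k\sim\mathcal N(0,\Sigma),\qquad P(y_i^k=y\mid x_i^k)=\sigma(y\,\beta^k\cdot x_i^k),\qquad \sigma(z)=\frac1{1+e^{-z}}.$$

The vectors $\beta^k$ are nonzero. The union of their supports is $S$, and $|S|=s$. Let $W$ be a $K\times p$ matrix with rows $w^k$ and columns $w_j$. The estimator solves

$$\min_W\ \sum_{k,i}\log\bigl(1+e^{-y_i^k w^k\cdot x_i^k}\bigr)+\lambda\sum_{j=1}^p\omega_j\|w_j\|_2. \tag{1}$$

*Unit weights* $\omega_j=1$ give the original method. *Standardized weights* $\omega_j^2=(KN)^{-1}\sum_{k,i}(x_{ij}^k)^2$ amount to applying it after scaling each covariate on the pooled data. We say that the path *recovers* $S$ if, for some $\lambda>0$, some solution of (1) has $\{j:w_j\ne0\}=S$.

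For an example from task $k$, let $u=\beta^k\cdot x/(\beta^{k\top}\Sigma\beta^k)^{1/2}$. Put

$$b^k=\mathbb E[ux],\qquad \gamma_k=\mathbb E[yu]\in(0,1],\qquad \mu^k=\mathbb E[yx]=\gamma_kb^k,\qquad q_j=\frac1K\sum_k(\mu_j^k)^2.$$

Unless stated otherwise, $N\ge2$ is fixed, $s\to\infty$, and "with high probability" means with probability tending to one. We use the following assumptions, for some constant $C_0$.

- **(A1)** $\Sigma$ has unit diagonal and eigenvalues in $[1/C_0,C_0]$.
- **(A2)** The signal is spread out: $\|b^k\|_\infty\le C_0/\sqrt s$ for all $k$.
- **(A3)** $p\ge(1+1/C_0)s$ and $\log p=s^{o(1)}$.
- **(A4)** $K\ge s^2\log p/C_0$.

These place no upper limit on $K$. Weights, possibly depending on the data, are *admissible* if $\max_j|\omega_j^2-1|\le C_1/s$ with high probability for some constant $C_1$. Under (A1) and (A4), standardized weights are admissible by Bernstein's inequality.

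The *flat model* has $\Sigma=I$ and $\beta_j^k=\pm\theta/\sqrt s$ for $j\in S$, with $\theta>0$ fixed. In it $q_j=\gamma^2/s$ on $S$, where $\gamma=\mathbb E[u\tanh(\theta u/2)]$.

## 3 A quadratic description of the path

Let $a_j^k=(y_i^kx_{ij}^k)_{i\le N}\in\mathbb R^N$. Given $W$ and $\lambda$, define residuals $r_i^k=\sigma(-y_i^kw^k\cdot x_i^k)$, vectors $z_j=(a_j^k\cdot r^k)_{k\le K}$, and

$$c_j=\frac1{N-1}\left(\frac{\|z_j\|^2}{\omega_j^2\|r\|^2}-1\right),\qquad t=\frac1{N-1}\left(\frac{\lambda^2}{\|r\|^2}-1\right),$$

where $\|r\|^2=\sum_k\|r^k\|^2$. A *restricted solution* minimizes (1) subject to $w_j=0$ for $j\notin S$.

**Lemma 1** *$W$ solves (1) if and only if there is $\eta\ge0$ such that, for every $j$,*

$$w_j=\eta_jz_j,\qquad c_j\le t,\qquad c_j=t\ \text{ whenever }\eta_j>0.$$

*All solutions at a given $\lambda$ have the same residuals. The same statements hold for restricted solutions, with $j\in S$. If a restricted solution has $c_j<t$ for all $j\notin S$, the two problems have the same solutions.*

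*Proof* The gradient of the loss in $w_j$ is $-z_j$, and $c_j\le t$ means $\|z_j\|\le\lambda\omega_j$. The displayed conditions are thus the subgradient conditions, with $\eta_j=\|w_j\|/(\lambda\omega_j)$. The loss is strictly convex in the margins, so the residuals are unique. Under the last hypothesis, the restricted solution solves (1). Every other solution has the same $c_j$ and $t$, and so vanishes outside $S$. □

We now rescale $\eta$. For a restricted solution put $h=\sum_j\eta_j$, and let $\bar r\in(0,\frac12]$ solve $\bar r=\sigma(-h\bar r)$. Define

$$\chi=\Bigl(h+\frac1{\bar r(1-\bar r)}\Bigr)^{-1},\qquad \xi=\chi\eta,\qquad v=L_N\xi,\qquad L_N=\frac{2(N+1)}{N-1}. \tag{2}$$

The vector $v\ge0$ has the same support as the solution, and $\|v\|_1<L_N$. Finally, set

$$G_{jl}=\Sigma_{jl}^2,\qquad T_j=\frac1{N-1}\Bigl(\frac1{KN}\sum_k(\mathbf 1\cdot a_j^k)^2-\omega_j^2\Bigr).$$

Under (A1), $G$ is positive definite by Schur's product theorem, and its row sums are at most $C_0^2$. For unit or standardized weights, $\mathbb ET_j=q_j$. Under (A4), Bernstein's inequality then gives, with high probability,

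$$\max_j|T_j-q_j|\le C\sqrt{\log p/K}. \tag{3}$$

**Proposition 1** *Assume (A1)–(A4) and admissible weights. There is a sequence $\epsilon_s\to0$ such that, with high probability, every restricted solution at every $\lambda>0$ satisfies*

$$\max_{j\le p}\,\bigl|c_j-T_j+(Gv)_j\bigr|\le\epsilon_s/s, \tag{4}$$

*and $\|v\|_1$ takes every value in $[0,L_N)$ as the solution varies.*

The proof is in Appendix A. Together with Lemma 1, the proposition says that $v$ minimizes $\frac12v^\top Gv-T^\top v$ over a simplex in $\mathbb R^S$, after a perturbation of $T$ that is small compared with the signal scale $1/s$.

## 4 Independent covariates

In this section $\Sigma=I$, so $G=I$. Let $q_{\min}=\min_{j\in S}q_j$ and

$$K^*=\frac{4\bigl(\sqrt{\log p}+\sqrt{\log s}\bigr)^2}{N(N-1)\,q_{\min}^2}.$$

### 4.1 Thresholds for the path

For $j\notin S$, the variance of $T_j$ is

$$\tau^2=\frac2{KN(N-1)}\ \text{ (standardized weights)},\qquad \tau^2=\frac2{K(N-1)^2}\ \text{ (unit weights)}.$$

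**Lemma 2** *Let $\Sigma=I$ and assume (A2)–(A4). For either choice of weights,*

$$\max_{j\notin S}T_j=\tau\sqrt{2\log p}+o_P(1/s),\qquad \min_{j\in S}(T_j-q_j)=-\tau\sqrt{2\log s}+o_P(1/s).$$

This lemma is proved in Appendix B.

**Proposition 2** *Let $\Sigma=I$. Assume (A2), (A3) and $q_{\min}\ge1/(C_0s)$, and fix $\varepsilon\in(0,1)$. Put $\bar K=K^*$ for standardized weights and $\bar K=\frac N{N-1}K^*$ for unit weights.*

*(i) If $K\ge(1+\varepsilon)\bar K$, then with high probability there is $\hat\lambda$ such that all solutions with $\lambda\ge\hat\lambda$ vanish outside $S$, and all solutions at $\hat\lambda$ have support $S$.*

*(ii) In the flat model, if (A4) holds and $K\le(1-\varepsilon)\bar K$, then with high probability the path does not recover $S$.*

*Proof* (i) Since $q_{\min}=O(1/s)$, (A4) holds with a suitable constant. The hypothesis on $K$ says that the interval

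$$\bigl[\tau\sqrt{2\log p},\ q_{\min}-\tau\sqrt{2\log s}\bigr]$$

has length at least $(1-(1+\varepsilon)^{-1/2})q_{\min}$. Let $t_0>0$ be its midpoint. By Lemma 2, for some constant $\kappa>0$ and with high probability,

$$T_j\le t_0-\kappa/s\quad(j\notin S),\qquad T_j\ge t_0+\kappa/s\quad(j\in S). \tag{5}$$

Along the restricted path, $t$ is continuous in $\lambda$ and tends to infinity with $\lambda$. We claim that it reaches $t_0$. Otherwise $t>0$ throughout, and (4) gives $v_j\le|T_j|+\epsilon_s/s$. Now $\sum_jq_j=K^{-1}\sum_k\gamma_k^2\le1$, and $\mathbb E\sum_{j\in S}|T_j-q_j|=O(s/\sqrt K)=o(1)$. Hence $\|v\|_1\le1+o_P(1)$ along the whole path. This contradicts Proposition 1, since $L_N>2$.

Let $\hat\lambda$ be the largest $\lambda$ with $t=t_0$. For $\lambda\ge\hat\lambda$ and $j\notin S$, (4) and (5) give $c_j<t$. By Lemma 1, the restricted and unrestricted solutions coincide there. At $\hat\lambda$, an index $j\in S$ with $v_j=0$ would have $c_j>t$, which is impossible.

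(ii) If the path recovers $S$, then Lemma 1 and (4) give

$$\max_{j\notin S}T_j\le\min_{j\in S}T_j+2\epsilon_s/s. \tag{6}$$

By Lemma 2, the maximum exceeds the minimum by at least $((1-\varepsilon)^{-1/2}-1)\gamma^2/s-o_P(1/s)$. □

In case (i), the first $s$ covariates to enter the path are exactly the relevant ones. If also $K=O(K^*)$, one need not know $s$. The same proof works with $t_0=(1+\varepsilon')\tau\sqrt{2\log p}$ for a sufficiently small fixed $\varepsilon'>0$, and $t$ can be read off the fitted residuals.

### 4.2 A lower bound for all procedures

The threshold $K^*$ cannot be lowered by another penalty or by unlimited computation.

**Proposition 3** *Consider the flat model under (A3). Let $S$ be uniform among sets of size $s$, and let the signs of the coefficients be independent and uniform. If $K\le(1-\varepsilon)K^*$ for a fixed $\varepsilon\in(0,1)$, then*

$$\sup_{\hat S}P(\hat S=S)\to0,$$

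*where the supremum is over all estimators, including those that know $s$ and $\theta$. For $N=1$ the same conclusion holds for every $K$.*

Appendix B proves this by showing that the likelihood, when one covariate is exchanged for another, is governed by the standardized scores $T_j$. Thus two examples per task are necessary and sufficient in this model. Recovery is possible even though the labels of a task carry at most $N$ bits about its $s$ signs.

### 4.3 Unequal variances

With two examples per task, omitting standardization doubles the number of tasks required, even when all population variances are equal. If they differ slightly, more tasks may not help.

**Corollary 1** *Consider the flat model under (A3) and (A4), with unit weights. Rescale one irrelevant covariate to have variance at least $1+D/s$, for a fixed $D>(N-1)\gamma^2$. With high probability, the path does not recover $S$.*

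*Proof* Rescaling covariate $j'$ is equivalent to giving it a weight with $\omega_{j'}^2\le(1+D/s)^{-1}$. A smaller weight only tightens the optimality condition at $j'$, so we may assume equality. These weights are admissible, and $T_{j'}=D/((N-1)s)+o_P(1/s)$. Any fixed $j\in S$ has $T_j=\gamma^2/s+o_P(1/s)$, so (6) fails. □

## 5 Correlated covariates

In this section the weights are unit or standardized. For $t\in\mathbb R$ let $v(t)=G_{SS}^{-1}(q_S-t\mathbf 1)$, and define

$$M=\sup_t\ \min\Bigl\{s\min_{j\in S}v_j(t),\ \ s\min_{j\notin S}\bigl(t-q_j+G_{jS}v(t)\bigr),\ \ L_N-\mathbf 1^\top v(t)\Bigr\}.$$

**Proposition 4** *Assume (A1)–(A3) and $K/(s^2\log p)\to\infty$. Suppose that the absolute row sums of $G_{SS}^{-1}$ are bounded. The probability that the path recovers $S$ tends to one if $\liminf M>0$, and to zero if $\limsup M<0$.*

*Proof* By (3) and (4), with high probability every restricted solution has $c=q+e-Gv$, with $\|e\|_\infty=o(1/s)$ uniformly.

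Suppose that a solution of (1) has support $S$. Then $c_S=t\mathbf 1$, so $\|v_S-v(t)\|_\infty=o(1/s)$. The conditions $v_S>0$, $\|v\|_1<L_N$ and $c_j\le t$ now give $M\ge-o(1)$.

Conversely, choose $t^*$ at which the three terms defining $M$ exceed a positive constant. By Proposition 1, some restricted solution has $\|v\|_1=\mathbf 1^\top v(t^*)$. By Lemma 1, $v_S$ minimizes $\frac12\alpha^\top G_{SS}\alpha-(q_S+e_S)^\top\alpha$ among nonnegative vectors $\alpha$ with that sum. Put

$$t'=t^*+\frac{\mathbf 1^\top G_{SS}^{-1}e_S}{\mathbf 1^\top G_{SS}^{-1}\mathbf 1},\qquad v'=G_{SS}^{-1}(q_S+e_S-t'\mathbf 1).$$

The denominator is at least $s/C_0^2$, so $t'=t^*+o(1/s)$ and $\|v'-v(t^*)\|_\infty=o(1/s)$. Thus $v'$ is positive, has the required sum, and satisfies the optimality conditions. Strict convexity gives $v_S=v'$ and $t=t'$. The second term in $M$ then gives $c_j<t$ outside $S$, and Lemma 1 applies. □

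In both examples below, $s$ is a multiple of 6 and $p=4s/3$. The covariates form $s/3$ independent blocks $(x_1,x_2,x_3,x_4)$, with the first three of each block relevant. Assumptions (A1)–(A3) and the condition on $G_{SS}^{-1}$ follow from this block structure. In both examples $\beta^{k\top}\Sigma\beta^k=(2+\delta^2)/3$ for a parameter $\delta$, so $\gamma_k=\gamma$ is constant. We measure $q$, $t$ and $v$ in units of $3\gamma^2/((2+\delta^2)s)$.

### 5.1 Weak correlations can prevent recovery

Fix $\delta\in(0,\frac12)$. In each block, let $x_1,x_2,x_3$ be independent standard Gaussians. Let $x_4=\delta(x_1+x_2)+e$, where $e\sim\mathcal N(0,1-2\delta^2)$ is independent of them. Every task has coefficients $s^{-1/2}(1,1,\delta,0)$ in every block.

Here $\|\Sigma-I\|_{\rm op}=\sqrt2\,\delta$. The irrepresentability constant $\max_{j\notin S}\|\Sigma_{SS}^{-1}\Sigma_{Sj}\|_1$, which classical theory asks to be below one (Zhao and Yu 2006), equals $2\delta$. Both can be made arbitrarily small.

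**Proposition 5** *In this example, for any fixed $N\ge2$ and any $K$ with $K/(s^2\log p)\to\infty$, with high probability the path does not recover $S$. An estimator that knows $\Sigma$ recovers $S$ with high probability.*

*Proof* In each block $q=(1,1,\delta^2,4\delta^2)$ and $v(t)=(1-t,1-t,\delta^2-t)$. The slack of the fourth covariate is

$$t-q_4+G_{4S}v(t)=(1-2\delta^2)t-2\delta^2.$$

This is at most $-\delta^2/2$ when $t\le3\delta^2/2$. For larger $t$ we have $v_3(t)\le-\delta^2/2$. Hence $\limsup M<0$.

For the second claim, let $\tilde a_i^k=y_i^k\Sigma^{-1}x_i^k$, and average $\tilde a_{ij}^k\tilde a_{i'j}^k$ over $k$ and $i\ne i'$. Since $\Sigma^{-1}\mu^k$ is proportional to $\beta^k$, the mean is zero outside $S$ and of order $1/s$ on $S$. By Bernstein's inequality the deviations are at most $C\sqrt{\log p/K}=o(1/s)$ with high probability. Thresholding at twice this level recovers $S$. □

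### 5.2 More examples can prevent recovery

Let $\delta=1/200$ and let $K$ be even. In each block, $x_1$ and $x_2$ are standard Gaussians with correlation $3/4$, and $x_3$ is an independent standard Gaussian. Let $x_4=x_1-x_2+e$, where $e\sim\mathcal N(0,\frac12)$ is independent of them. The coefficients in a block are $s^{-1/2}(1,\pm1,\delta,0)$. Half of the tasks use $+$ in the first half of the blocks and $-$ in the second. The other tasks do the reverse.

**Proposition 6** *In this example:*

*(i) For $N=2$, or any fixed $N\ge2$, the path recovers $S$ with high probability when $s\to\infty$ and $K/(s^2\log p)\to\infty$.*

*(ii) For fixed $s$ and $K$,*

$$\limsup_{N\to\infty}P(\text{the path recovers }S)\le2^{-s/3}.$$

*Proof* In each block $q=(\frac{25}{16},\frac{25}{16},\delta^2,\frac18)$, $G_{12}=\frac9{16}$ and $G_{14}=G_{24}=\frac1{16}$. Therefore

$$v(t)=\bigl(1-\tfrac{16}{25}t,\ 1-\tfrac{16}{25}t,\ \delta^2-t\bigr),\qquad t-q_4+G_{4S}v(t)=\tfrac{23}{25}t.$$

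All of these are positive at $t=\delta^2/2$. In the original units, $\mathbf 1^\top v(t)\le\gamma^2\le1$ there, while $L_N>2$. Proposition 4 gives (i). Part (ii) is proved in Appendix C. □

For large $s$, $K$ and $N$ in this example, the path is therefore more likely to recover $S$ if all but two examples of each task are discarded.

## 6 Discussion

With a fixed number of examples per task, the restricted $\ell_1/\ell_2$ path follows a quadratic program whose linear term measures squared marginal correlations with the labels. When the covariates are independent and standardized, these statistics also control the likelihood of the flat model under single exchanges. This is why the method attains the optimal constant. When the covariates are correlated, the program corrects for dependence through $\Sigma_{jl}^2$ and so ignores the signs of the correlations. The examples show that this can either prevent recovery or permit it.

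Several questions remain. Our analysis uses Gaussian covariates, no intercept and, apart from Proposition 6(ii), fixed $N$. The transition to the classical theory when $N$ is comparable to $s$ is not covered. Proposition 4 does not decide the boundary case $M\to0$. It would also be useful to find the optimal constant for correlated covariates, and a convex penalty that attains it.

## Appendix A: Proof of Proposition 1

Lemma 3 expands the residuals of one task around a constant vector. Lemma 4 shows that averages of the resulting polynomials are uniformly close to their means, and Lemma 5 computes those means. These lemmas apply while $\xi$ lies in

$$\mathcal B=\{\xi\in\mathbb R_+^S:\ \|\xi\|_1\le1,\ \|\xi\|_2\le R/\sqrt s\},$$

for a constant $R\ge1$ chosen at the end. We then show that the path never leaves $\mathcal B$.

Constants $c,C$ may depend on $N,C_0,C_1,R$. Norms of matrices and tensors are Frobenius norms. Write $X=\tilde O(\alpha)$ if $\|X\|_{L^n}\le(Cn)^C\alpha$ for all $n\ge2$, uniformly in all indices. We use three facts.

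- Such bounds multiply. By (A3), the maximum of $p$ variables that are $\tilde O(\alpha)$ has $L^2$ norm at most $s^{o(1)}\alpha$.
- A Gaussian polynomial of bounded degree is $\tilde O$ of its $L^2$ norm (Janson 1997, Chap. 5).
- Martingale differences satisfy $\|\sum_k X_k\|_{L^n}\le n(\sum_k\|X_k\|_{L^n}^2)^{1/2}$ (Burkholder 1988).

Put

$$B_j^k=a_j^ka_j^{k\top}-I_N,\qquad \Delta^k=\sum_{l\in S}\xi_lB_l^k,\qquad V^k=s^{-1/2}(B_l^k)_{l\in S}.$$

Then $\|V^k\|=\tilde O(1)$, and $\|\Delta^k\|\le R\|V^k\|$ on $\mathcal B$.

Let $\alpha\in\mathbb R^S$ be deterministic and $D=\operatorname{diag}(\alpha)$. Up to sign, the $(i,i')$ entry of $\sum_l\alpha_lB_l^k$ is the centered version of $x_i^{k\top}Dx_{i'}^k$. Its variance is at most $2C_0^2\|\alpha\|^2$, so

$$\Bigl\|\sum_l\alpha_lB_l^k\Bigr\|=\tilde O(\|\alpha\|_2). \tag{7}$$

We also need a coupling. For one example, write $x=x^\perp+ub^k$. The Gaussian vector $x^\perp$ is centered and independent of $(u,y)$. Hence $g=yx^\perp+ub^k$ has law $\mathcal N(0,\Sigma)$, and

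$$yx=g+\zeta b^k,\qquad \zeta=(y-1)u=\tilde O(1). \tag{8}$$

**Lemma 3** *There are random variables $E^k\ge0$ with $\mathbb E(E^k)^2\le e^{-cs}$ for large $s$, such that every restricted solution with $\xi\in\mathcal B$ satisfies the following. With $\rho^k=r^k/\bar r$,*

$$\|\rho^k-\mathbf 1\|^2\le C(\|\Delta^k\|^2+E^k),$$

$$\bigl\|\rho^k\rho^{k\top}-\mathbf 1\mathbf 1^\top+\Delta^k\mathbf 1\mathbf 1^\top+\mathbf 1\mathbf 1^\top\Delta^k-Q(\Delta^k)\bigr\|\le C(\|\Delta^k\|^3+E^k).$$

*Here $Q$ is a matrix of quadratic forms with coefficients bounded by $C$. It may depend on the solution but not on $k$.*

*Proof* Drop $k$. Put $d=\rho-\mathbf 1$, $\nu=\|\xi\|_1=\chi h$ and $\phi(r)=\log(r/(1-r))$. From (2),

$$\chi=(1-\nu)\bar r(1-\bar r),\qquad \frac\nu{1-\nu}=(1-\bar r)\log\frac{1-\bar r}{\bar r}. \tag{9}$$

By Lemma 1, $\phi(r)+\sum_l\eta_la_la_l^\top r=0$, with $\phi$ applied entrywise. Subtract $\phi(\bar r)+h\bar r=0$ and multiply by $\chi/\bar r$. This gives

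$$f(d)+\Delta d=-\Delta\mathbf 1, \tag{10}$$

where

$$f(z)=\nu z+\frac\chi{\bar r}\bigl[\phi(\bar r(1+z))-\phi(\bar r)\bigr]=\nu z+(1-\nu)(1-\bar r)\log\frac{1+z}{1-z\bar r/(1-\bar r)}.$$

We have $f(0)=0$ and $f'(0)=1$. Since $\bar r\le\frac12$, the first three derivatives of $f$ on $[-\frac12,\frac12]$ are bounded by an absolute constant.

Take the inner product of (10) with $d$. Since $\phi'\ge4$ and $\nu I+\Delta=\sum_l\xi_la_la_l^\top$,

$$\Bigl(4\chi+\lambda_{\min}\bigl(\textstyle\sum_l\xi_la_la_l^\top\bigr)\Bigr)\|d\|\le\|\Delta\mathbf 1\|.$$

If $\nu\le\frac12$, then (9) gives $\bar r\ge1/(1+e^2)$ and $4\chi\ge\frac15$. If $\nu>\frac12$, the indices with $\xi_l\ge1/(4s)$ carry mass at least $\frac14$. By Cauchy–Schwarz there are at least $n_0=\lceil s/(16R^2)\rceil$ of them. In both cases $\|d\|\le Z\|\Delta\mathbf 1\|$, where

$$Z=\max\Bigl\{5,\ \max_{A\subseteq S,\ |A|=n_0}\frac{4s}{\lambda_{\min}(\sum_{l\in A}a_la_l^\top)}\Bigr\}.$$

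The labels do not affect these eigenvalues. By (A1), each is at least $C_0^{-1}$ times the smallest eigenvalue of a standard $N\times N$ Wishart matrix with $n_0$ degrees of freedom. Each diagonal entry of the inverse of that matrix has law $1/\chi^2_{n_1}$, with $n_1=n_0-N+1$. Bound the largest eigenvalue of the inverse by its trace, and use $P(\chi^2_{n_1}\le\alpha n_1)\le(e\alpha)^{n_1/2}$. A union bound over $A$ gives, for $z\ge5$,

$$P(Z>z)\le2^sN(C/z)^{n_1/2}\le(C'/z)^{n_1/2}.$$

Let $Z_0=\max(5,2C')$ and $E=Z^2(1+\|V\|^2)1\{Z>Z_0\}$. The tail bound and Cauchy–Schwarz give $\mathbb EE^2\le e^{-cs}$.

If $Z>Z_0$, both assertions follow from $\|d\|\le CZ\|V\|$. If $Z\le Z_0$, then $\|d\|\le C\|\Delta\|$, which is the first assertion. It also gives the second when $\|\Delta\|$ exceeds a small constant. Otherwise $\|d\|\le\frac12$, and Taylor expansion of (10) gives

$$d=-\Delta\mathbf 1+\Delta^2\mathbf 1-\tfrac12f''(0)(\Delta\mathbf 1)^{\circ2}+O(\|\Delta\|^3),$$

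where $\circ2$ denotes the entrywise square. Substitute this into $\rho\rho^\top$. □

**Lemma 4** *Let $\varphi_j^k=\tilde O(1)$ depend only on task $k$, and let $P$ be a monomial of fixed degree $m\ge1$ in the entries of a matrix. Then*

$$\max_{j\le p}\ \sup_{\xi\in\mathcal B}\ \Bigl|\frac1K\sum_k\bigl(\varphi_j^kP(\Delta^k)-\mathbb E\,\varphi_j^kP(\Delta^k)\bigr)\Bigr|=O_P(K^{-1/2})=o_P(1/s).$$

*Proof* We can write $P(\Delta^k)=\langle\Xi,(V^k)^{\otimes m}\rangle$, where $\Xi$ depends only on $\xi$ and $\|\Xi\|\le R^m$. It therefore suffices to bound $\|\sum_kY_k\|$, where $X_k=\varphi_j^k(V^k)^{\otimes m}$ and $Y_k=X_k-\mathbb EX_k$.

For $k\ne k'$, conditioning on task $k'$ and using (7) gives $\langle V^k,V^{k'}\rangle=\tilde O(s^{-1/2})$. Hence $\langle X_k,X_{k'}\rangle=\tilde O(s^{-1/2})$. The same holds for $\langle Y_k,Y_{k'}\rangle$, because conditional expectations contract $L^n$. Apply the martingale inequality in $k'$, and then in $k$ with task $k'$ fixed. This yields

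$$\sum_{k<k'}\langle Y_k,Y_{k'}\rangle=\tilde O(Ks^{-1/2}).$$

Also $\sum_k\|Y_k\|^2\le CK+\tilde O(\sqrt K)$. Taking the maximum over $j$ gives $\max_j\|\sum_kY_k\|^2\le CK+o_P(K)$. Finally, $K^{-1/2}=o(1/s)$ by (A4). □

**Lemma 5** *For deterministic $\xi\in\mathcal B$, uniformly in $j$, $k$ and $\xi$,*

$$\mathbb E[\mathbf 1^\top B_j^k\Delta^k\mathbf 1]=N(N+1)(G\xi)_j+O(s^{-3/2}).$$

*The expected product of one entry of $B_j^k$ and two entries of $\Delta^k$ is $O(s^{-1/2}(G\xi)_j+s^{-3/2})$.*

*Proof* Drop $k$, and write $a_{ij}=y_ix_{ij}$. Then $(B_j\mathbf 1)_i=a_{ij}^2-1+a_{ij}A_{ij}$, where $A_{ij}=\sum_{i'\ne i}a_{i'j}$ is independent of example $i$. We have

$$\mathbb E(a_{ij}^2-1)(a_{il}^2-1)=2\Sigma_{jl}^2,\qquad \mathbb Ea_{ij}a_{il}=\Sigma_{jl},$$

$$\mathbb EA_{ij}=(N-1)\mu_j,\qquad \mathbb EA_{ij}A_{il}=(N-1)\Sigma_{jl}+(N-1)(N-2)\mu_j\mu_l.$$

Conditioning on $u$ gives

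$$\mathbb E(a_{ij}^2-1)a_{il}=2\Sigma_{jl}\mu_j+b_j^2b_l\,\mathbb E[y(u^3-3u)].$$

By (A2), these identities imply

$$\mathbb E[\mathbf 1^\top B_jB_l\mathbf 1]=N(N+1)\Sigma_{jl}^2+O(|\Sigma_{jl}|/s+s^{-2}).$$

Multiply by $\xi_l$ and sum, using $\sum_l|\Sigma_{jl}|\xi_l\le C_0\|\xi\|_2$. This proves the first claim.

For the second, let $D=\operatorname{diag}(\xi)$ and replace each $y_ix_i$ by $g_i$ as in (8). This changes $B_j$ by $\tilde O(s^{-1/2})$. It changes $\Delta$ by $\tilde O(\|Db\|+b^\top Db)=\tilde O(1/s)$. Since $\Delta=\tilde O(s^{-1/2})$ by (7), the expectation changes by $O(s^{-3/2})$.

We are left with three centered Gaussian quadratic forms. By Wick's formula, their expected product is a sum of at most eight terms, each equal to

$$(\Sigma D\Sigma D\Sigma)_{jj}\le C_0\sum_l\xi_l^2\Sigma_{jl}^2\le C_0Rs^{-1/2}(G\xi)_j.\qquad\square$$

*Proof of Proposition 1* The following estimates are uniform over $j$ and over restricted solutions with $\xi\in\mathcal B$. By Lemma 4 and (7),

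$$\frac1K\sum_k\|B_j^k\|\|\Delta^k\|^3\le\Bigl(\frac1K\sum_k\|B_j^k\|^2\|\Delta^k\|^2\Bigr)^{1/2}\Bigl(\frac1K\sum_k\|\Delta^k\|^4\Bigr)^{1/2}=o_P(1/s).$$

The average of $E^k(1+\max_j\|B_j^k\|)$ has exponentially small expectation. Lemmas 3–5 therefore give $(KN)^{-1}\sum_k\|\rho^k\|^2=1+o_P(1)$ and

$$\frac1{KN}\sum_k\rho^{k\top}B_j^k\rho^k=(N-1)T_j+\omega_j^2-1-2(N+1)(1+o(1))(G\xi)_j+o_P(1/s).$$

By (3) for unit weights and admissibility, $\max_j|T_j|\le C_2/s$ with high probability, where $C_2$ does not depend on $R$. Since $\|z_j\|^2=\|r\|^2+\sum_kr^{k\top}B_j^kr^k$, we obtain

$$c_j=T_j-(1+o_P(1))(Gv)_j+o_P(1/s). \tag{11}$$

Average $c_j\le t$ over $j\in S$, using $\sum_j(Gv)_j\le C_0^2L_N$. With high probability this gives $t\ge-C_3/s$. For an active $j$ we have $c_j=t$, so (11) gives $v_j\le(Gv)_j\le C_4/s$. The constants $C_3$ and $C_4$ do not depend on $R$. Choose $R=2C_4+1$. Then every restricted solution with $\|\xi\|_2\le R/\sqrt s$ in fact has $\|\xi\|_2<R/(2\sqrt s)$.

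The set of restricted solutions is nonempty, compact, convex and upper semicontinuous in $\lambda>0$, so its graph is connected. The vector $\xi$ is continuous on this graph and vanishes for large $\lambda$. It therefore stays in $\mathcal B$. Hence $\|v\|_\infty\le C_4/s$ and $\|Gv\|_\infty=O(1/s)$ along the whole path, and (11) becomes (4).

Finally, $\lambda^2=(1+(N-1)t)\|r\|^2\ge KN\bar r^2/2$. Thus $\bar r\to0$ as $\lambda\to0$, and (9) gives $\|v\|_1\to L_N$. By connectedness, $\|v\|_1$ takes every value in $[0,L_N)$. □

## Appendix B: Extreme scores and the lower bound

*Proof of Lemma 2* For either choice of weights, $T_j$ is the average over $k$ of a fixed quadratic polynomial in $a_j^k$. Let $T_j^g$ be the same average computed from the Gaussian vectors in (8). Then $T_j-q_j-T_j^g$ is an average of independent centered variables of size $\tilde O(s^{-1/2})$. Its maximum over $j$ is $O_P(s^{o(1)}(sK)^{-1/2})=o_P(1/s)$.

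Because $\Sigma=I$, the $T_j^g$ are independent and identically distributed. Each has variance $\tau^2$ and averages $K$ independent copies of a fixed centered subexponential variable. The moderate deviation principle (Dembo and Zeitouni 1998, Theorem 3.7.1) gives

$$\log P(\pm T_j^g>\tau z)=-(1+o(1))z^2/2\qquad\text{for }z\to\infty,\ z=o(\sqrt K).$$

So the maximum and minimum of $n$ of them, for $n\to\infty$ and $n\le p$, are $\pm(1+o_P(1))\tau\sqrt{2\log n}$. To conclude, note that $\log(p-s)=\log p+O(1)$ and $\tau\sqrt{\log p}=O(1/s)$. □

*Proof of Proposition 3* Let $F(z)=\prod_{i\le N}\sigma(\theta z_i)$. Given $S$ and the covariates, the probability of the labels of one task is

$$\mathcal L_S=\mathbb E_\epsilon F\Bigl(s^{-1/2}\sum_{l\in S}\epsilon_la_l\Bigr),$$

where the $\epsilon_l$ are independent uniform signs. For $N=1$ this equals $\frac12$, so the data are independent of $S$.

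Let $N\ge2$. Additional tasks can be ignored, so we may take $K=\lfloor(1-\varepsilon)K^*\rfloor$. Then (A4) holds. Under the uniform prior, maximum likelihood has the largest success probability. It suffices to show that, with high probability, another set has larger likelihood than $S$.

Fix $j\in S$ and $j'\notin S$, and let $S'=(S\setminus\{j\})\cup\{j'\}$. For one task define

$$\Phi(z)=\mathbb E_\epsilon F\Bigl(z+s^{-1/2}\sum_{l\in S\setminus\{j\}}\epsilon_la_l\Bigr),\qquad \Psi(z)=\log\frac{\Phi(z)+\Phi(-z)}2.$$

Then

$$\Lambda:=\log(\mathcal L_{S'}/\mathcal L_S)=\Psi(a_{j'}/\sqrt s)-\Psi(a_j/\sqrt s).$$

Each derivative of $F$ of order at most three is bounded by $CF$. So $\Psi$ is even and has uniformly bounded second and third derivatives.

In probability, $s^{-1}\sum_{l\in S\setminus\{j\}}a_la_l^\top\to I_N$ and $\max_{l\in S}\|a_l\|/\sqrt s\to0$. Apply the Lindeberg theorem to the signs. With $g\sim\mathcal N(0,I_N)$, it gives

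$$\nabla^2\Psi(0)=\frac{\nabla^2\Phi(0)}{\Phi(0)}\ \xrightarrow{P}\ \frac{\mathbb E\nabla^2F(g)}{\mathbb EF(g)}=\gamma^2(\mathbf 1\mathbf 1^\top-I).$$

Here we used that $z\mapsto\sigma(\theta z)$ and its first two derivatives have Gaussian means $\frac12$, $\frac\gamma2$ and $0$.

With $\pi(a)=\sum_{i\ne i'}a_ia_{i'}$, it follows that

$$s\Lambda=H+e,\qquad H=\frac{\gamma^2}2\bigl(\pi(a_{j'})-\pi(a_j)\bigr),$$

where $e\to0$ in probability. Both $|H|$ and $|e|$ are bounded by $C(\|a_j\|^2+\|a_{j'}\|^2)$, a multiple of a $\chi^2_{2N}$ variable.

We next control the mean of $e$. Since $\mathbb E\exp(\Lambda)=1$, we have $\mathbb E\Lambda=-\frac12\mathbb E\Lambda^2+O(s^{-3})$. Uniform integrability and (8) give $s^2\mathbb E\Lambda^2\to\gamma^4N(N-1)$. Directly, $\mathbb EH=-\gamma^4N(N-1)/(2s)$. Therefore $\mathbb Ee=s\mathbb E\Lambda-\mathbb EH=o(1/s)$.

Uniform integrability also gives a sequence $\alpha_s\to0$ such that

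$$\mathbb E\exp\bigl(\vartheta(e-\mathbb Ee)\bigr)\le\exp(\alpha_s\vartheta^2)\qquad\text{for }|\vartheta|\le c.$$

Given $S$, the tasks are independent and identically distributed. Fix $\kappa>0$ and take $\vartheta=\pm A/s$ for a large constant $A$. For large $s$, (A4) gives

$$P\Bigl(\Bigl|\frac1K\sum_k(e^k-\mathbb Ee)\Bigr|>\frac\kappa s\Bigr)\le2\exp\Bigl(-(A\kappa-\alpha_sA^2)\frac K{s^2}\Bigr)\le2p^{-3}.$$

The law of $e$ is the same for every pair $(j,j')$. A union bound gives, uniformly over pairs,

$$\frac sK\sum_k\Lambda^k=\frac{\gamma^2N(N-1)}2\,(T_{j'}-T_j)+o_P(1/s),$$

where $T$ is the standardized score. Lemma 2 holds for every sequence of signs, and hence for random signs. It gives a pair with

$$T_{j'}-T_j\ge\bigl((1-\varepsilon)^{-1/2}-1\bigr)\gamma^2/s-o_P(1/s).$$

With high probability, the corresponding $S'$ has strictly larger likelihood than $S$. □

## Appendix C: Proof of Proposition 6(ii)

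Fix $s$ and $K$, let $N\to\infty$, and put $\bar\lambda=\lambda/N$. Under either choice of weights, $\omega_j\to1$ in probability.

Let $W^\infty(\bar\lambda)$ solve the restricted population problem, for $\bar\lambda\ge0$. These solutions form a bounded continuous curve that starts at $\beta$ and vanishes for large $\bar\lambda$. The population loss is strongly convex on compact sets. On such sets, the empirical loss divided by $N$ converges uniformly to it, as does the gradient. By convexity, the restricted solutions converge in probability to $W^\infty(\bar\lambda)$, uniformly in $\bar\lambda$. Likewise $z_l/N$ converges uniformly to its population value $z_l^\infty$.

**The population path.** Let $\psi(w)=\mathbb E\sigma'(w\cdot x)$. Put $\tilde w^k=\psi(w^{\infty,k})w^{\infty,k}$ and $\tilde\beta^k=\psi(\beta^k)\beta^k$. Gaussian integration by parts gives

$$z^{\infty,k}=\Sigma(\tilde\beta^k-\tilde w^k).$$

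The problem is invariant under permuting tasks of the same type. It is also invariant under exchanging the two types together with the two halves of the blocks. The solution is unique, so $\psi(w^{\infty,k})$ does not depend on $k$. Hence each column $\tilde w_l$ is a positive multiple of $w_l^\infty$.

Consider one block. We have $\tilde\beta_3=z_3^\infty+\tilde w_3$, and optimality gives $z_3^\infty\cdot\tilde w_3\ge0$. So $\|z_3^\infty\|\le\|\tilde\beta_3\|$. With probability tending to one, the third covariate can therefore be active in the sample only when

$$\bar\lambda\le2\|\tilde\beta_3\|=2\delta\|\tilde\beta_1\|=2\delta\|\tilde\beta_2\|.$$

The absolute row sums of $\Sigma_{SS}^{-1}$ are at most 4, and $\|z_l^\infty\|\le\bar\lambda$ on $S$. For such $\bar\lambda$ and $l=1,2$, we get

$$\|\tilde w_l-\tilde\beta_l\|\le8\delta\|\tilde\beta_l\|=0.04\|\tilde\beta_l\|.$$

So $w_l^\infty/\|w_l^\infty\|$ is within $0.08$ of $f_l=\beta_l/\|\beta_l\|$. The vectors $f_1,f_2\in\mathbb R^K$ are orthonormal. Put $f=(f_1-f_2)/\sqrt2$.

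**The irrelevant covariate.** Suppose that a solution $W$ of (1) has support $S$. Then $z_l=\lambda\omega_lw_l/\|w_l\|$ for $l=1,2$. Outside an event of vanishing probability,

$$f\cdot(z_1-z_2)\ge(\sqrt2-0.16-o(1))\lambda\ge1.2\lambda,\qquad f\cdot z_4\le\lambda\omega_4\le1.1\lambda.$$

Now $z_4=z_1-z_2+n(W)$, where

$$n^k(W)=\sum_iy_i^ke_i^k\,\sigma(-y_i^kw^k\cdot x_i^k).$$

Hence $f\cdot n(W)\le-0.1\lambda$.

For $W$ supported on $S$, the process $N^{-1/2}n(W)$ is centered. It is indexed by a Lipschitz parametric class with square-integrable Lipschitz constant. It is therefore bounded in probability and asymptotically equicontinuous on compact sets (van der Vaart 1998, Example 19.7). It follows that $\lambda=O_P(\sqrt N)$, so $W=\beta+o_P(1)$, and so

$$f\cdot n(\beta)\le o_P(\sqrt N).$$

This must hold in each of the $s/3$ blocks. Given the relevant covariates and the labels, the variables $N^{-1/2}f\cdot n(\beta)$ of different blocks are independent centered Gaussians, with variances tending to positive limits. The probability that all the inequalities hold has limit superior at most $2^{-s/3}$. □
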